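\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{property}{Property}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof for Robust Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few misleading similarities can ruin a classical linkage algorithm.
Balcan, Liang and Gupta designed an agglomerative algorithm that withstands
such noise, and proved that under a good neighborhood property its tree has
a pruning close to the target clustering. We give a short, self-contained
proof of this theorem, with the same algorithm, constants and running time.
For each cluster and each round we write down one cut of the whole data set,
outliers included, and show that no link made by the algorithm crosses it.
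This replaces the case analysis of the original proof. We also show that the
published extension to the weak good neighborhood property is false as
stated, and we use the same cut to prove a corrected version.
\end{abstract}

\section{Introduction}

Agglomerative algorithms build a hierarchy by repeatedly merging groups of
points. They never undo a merge, so one early mistake can spoil every pruning
of the final tree. \citet{BLG14} addressed this weakness with an algorithm
called Robust Median Neighborhood Linkage. It compares points through their
shared nearest neighbors, and it compares groups of points, called blobs,
through a median. Their main theorem allows a $\nu$ fraction of the $n$ points
to be arbitrarily bad, and allows every other point $\alpha n$ near neighbors
from wrong clusters. If all target clusters have more than $6(\alpha+\nu)n$
points, then some pruning of the tree errs only on the bad points.

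The difficulty is that the algorithm merges entire connected components of a
graph on the blobs. One must therefore exclude every path between two
clusters, including paths through bad points, about which nothing is assumed.
The original proof examines such connections one type at a time. Can they all
be excluded at once? We show that they can, by giving every bad point a side
before looking at any link.

\subsection{Our Results}

In Section~\ref{sec:main} we prove Theorem~1 of \citet{BLG14} in
full.\footnote{Statement numbers for that paper refer to arXiv:1401.0247.}
Fix a cluster, and divide all points in two according to how many of their
nearest neighbors are good points of that cluster. Points on opposite sides
turn out to have only bad common neighbors, while every link requires more
common neighbors than there are bad points. So no link crosses the cut.

For comparison, the original proof establishes two separation properties of a
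graph on points. From them it derives two properties of the graph on blobs,
one about edges and one about paths through a bad point, and it splits each of
these into cases by which blobs are singletons. The merging step takes three
more cases. Longer paths of bad points are not discussed there and need one
further argument. Our proof has one statement about the graph on points and
one about an edge between blobs, and it never examines a path.

Section~\ref{sec:weak} and the appendix are not needed for the main theorem.
They concern Theorem~2 of \citet{BLG14}, which asserts the same conclusion
under a weaker property. We give two counterexamples to that assertion, and
prove it after one change to the hypothesis and one to the algorithm.

\subsection{Related Work}

The model in which a hierarchy is judged by its best pruning is due to
\citet{BBV08}, who treated strict separation with outliers. Comparing points
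by their shared nearest neighbors goes back to \citet{JP73}. The good
neighborhood property was studied by \citet{BG10}, in the preliminary version
of \citet{BLG14}. The approach was carried over to community detection by
\citet{BL13}, and \citet{KKWK24} apply its guarantees in causal inference. The
proof in \citet{BLG14} is the only earlier proof of the theorem that we know.

We keep the elementary estimates of that proof, and prove them again here.
Fact~\ref{fact:nn}, the counts $m$, $3m$ and $5m$ in Lemma~\ref{lem:cut}, the
use of $(3/4)^2>1/2$ to control a median, and the implementation by matrix
products are all from \citet{BLG14}. So is the statement of
Lemma~\ref{lem:blob}. Our contribution is to turn these counts into a cut of
the whole data set, which reduces the proof of that lemma to a few lines.

\subsection{Structure of the Paper}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:main} states the
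algorithm and proves the main theorem. Section~\ref{sec:weak} treats the weak
property, and Section~\ref{sec:disc} concludes. The counterexamples are in
Appendix~\ref{app:ex}.

\section{Definitions and Formal Setup}\label{sec:setup}

A set $S$ of $n$ points is partitioned into unknown target clusters
$C_1,\dots,C_k$, and we are given a symmetric similarity function
$\K:S\times S\to[-1,1]$. Each point $x$ ranks all points of $S$ by decreasing
similarity to $x$, with ties broken in a fixed way. Let $N_t(x)$ be the set of
the first $t$ points in this ranking.

A \emph{hierarchy} is a tree of subsets of $S$ with root $S$ and singleton
leaves, in which each internal node is partitioned by its children. A
\emph{pruning} is a partition of $S$ into nodes. It is \emph{$\nu$-close} to
the target if there is a matching between its nodes and the target clusters
under which all but at most $\nu n$ points lie in the node matched to their
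own cluster. Points in unmatched nodes count as errors. Here, as in the
original proof, the unmatched nodes will be leftover bad points.

\subsection{The Good Neighborhood Property}

Fix noise parameters $\alpha$ and $\nu$, and put
\[
  m=(\alpha+\nu)n,\qquad t_0=\lfloor 6m\rfloor+1 .
\]
Given a set $B\subseteq S$ of \emph{bad} points, we call the other points
\emph{good} and write $G_i=C_i\setminus B$. A point $x$ \emph{fits} a set $A$
of good points if at most $\alpha n$ of the first $|A|$ good points in its
ranking lie outside $A$.

\begin{property}[$(\alpha,\nu)$-good neighborhood]\label{prop:good}
There is a set $B$ with $|B|\le\nu n$ such that, for every $i$, every point of
$G_i$ fits $G_i$.
\end{property}

\section{Robust Median Neighborhood Linkage}\label{sec:main}

The algorithm of \citet{BLG14} maintains a partition of $S$ into \emph{blobs}.
Their version halts when one blob remains. We let it run until $t=n$, which
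gives the same tree.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1.} Start with $n$ singleton blobs. For $t=t_0,\dots,n$,
perform round $t$:
\begin{enumerate}
\item Form a graph $F_t$ on $S$ by joining $x$ and $y$ (possibly equal) when
  $|N_t(x)\cap N_t(y)|\ge t-2m$. Let $\Gamma_t(x)$ be the set of neighbors of
  $x$ in $F_t$.
\item Form a graph $H_t$ on the current blobs. Join two singletons $\{x\}$ and
  $\{y\}$ when $|\Gamma_t(x)\cap\Gamma_t(y)|>m$. Join any other two blobs $U$
  and $V$ when
  \[
    \operatorname*{median}_{x\in U,\;y\in V}\,
    \bigl|\Gamma_t(x)\cap\Gamma_t(y)\cap(U\cup V)\bigr|>\frac{|U|+|V|}{4}.
  \]
\item Merge each connected component of $H_t$ that holds at least $4m$ points
  into one blob.
\end{enumerate}
Output the tree of merges.
\end{minipage}}
\medskip

Let $O(n^\omega)$ be the cost of multiplying two $n\times n$ matrices.

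\begin{theorem}[\citealp{BLG14}]\label{thm:main}
Suppose that $\K$ has the $(\alpha,\nu)$-good neighborhood property and that
every target cluster has more than $6(\alpha+\nu)n$ points. Then Algorithm~1
runs in time $O(n^{\omega+1})$ and outputs a hierarchy with a pruning that is
$\nu$-close to the target clustering.
\end{theorem}

\subsection{Intuition of the Proof}

Fix a cluster $C_i$ and a round $t\le|C_i|$, and think of
$|N_t(x)\setminus G_i|$ as the height of the point $x$. Points of $G_i$ have
height at most $m$, all other good points have height above $5m$, and bad
points may be anywhere. An edge of $F_t$ changes the height by at most $2m$.
If we cut at height $3m$, then no good point has a neighbor across the cut.

A bad point may change sides from one round to the next, so an old blob may
straddle the current cut. The median makes this harmless, because it lets us
disregard a bad point as soon as that point has been merged.

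\subsection{Correctness under the Good Neighborhood Property}\label{sec:proof}

We assume the hypotheses of Theorem~\ref{thm:main}. Thus $|B|\le m$, and for
every $i$ we have $|C_i|\ge t_0$ and $|G_i|>5m$. Common neighbors are always
taken in $F_t$.

\begin{fact}\label{fact:nn}
If $x$ fits $G_i$ and $t\le|C_i|$, then $|N_t(x)\setminus G_i|\le m$.
\end{fact}

\begin{proof}
Let $M$ consist of the first $|G_i|$ good points in the ranking of $x$. If
$N_t(x)\subseteq M\cup B$, then $|N_t(x)\setminus G_i|\le\alpha n+\nu n$.
Otherwise $N_t(x)\supseteq M$, so
$|N_t(x)\cap G_i|\ge|G_i|-\alpha n\ge t-m$.
\end{proof}

The cut associated with a set $A$ is
\[
  R_t(A)=\{x\in S:\ |N_t(x)\setminus A|\le 3m\}.
\]

\begin{lemma}\label{lem:cut}
Let $t_0\le t\le|C_i|$ and let $g$ be a good point. If $g\in G_i$, then $g$
and all its neighbors in $F_t$ lie inside $R_t(G_i)$. Otherwise they all lie
outside $R_t(G_i)$.
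\end{lemma}

\begin{proof}
Let $h(x)=|N_t(x)\setminus G_i|$. Adjacent points satisfy
$|N_t(x)\setminus N_t(y)|\le2m$, so $h$ changes by at most $2m$ along an edge.
By Fact~\ref{fact:nn}, $h(g)\le m$ if $g\in G_i$, and
$h(g)\ge|N_{t_0}(g)\cap G_j|\ge t_0-m>5m$ if $g\in G_j$ with $j\ne i$.
\end{proof}

Define the \emph{core} of a blob $U$ to be $U$ if $U$ is a singleton, and
$U\setminus B$ otherwise. A blob that is not a singleton has at least $4m$
points, so every core makes up at least $3/4$ of its blob. Pairs of core
points therefore make up at least $9/16$ of $U\times V$, and hence
\begin{equation}\label{eq:median}
\text{a median over $U\times V$ lies between the least and the greatest value
on core pairs.}
\end{equation}

\begin{lemma}\label{lem:blob}
For every $i$, the following hold.\\
(1) After any round $t\le|C_i|$, no blob contains both a point of $G_i$ and a
good point outside $G_i$.\\
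(2) After round $t=|C_i|$, one blob contains all of $G_i$.
\end{lemma}

\begin{proof}
(1) The initial singletons have this property. Suppose it holds at the start
of round $t$. By Lemma~\ref{lem:cut}, each core then lies entirely on one side
of $R_t(G_i)$. If $U$ and $V$ are joined in $H_t$, then some core points
$x\in U$ and $y\in V$ have more than $m$ common neighbors. For two singletons
this is the test itself, and otherwise it follows from \eqref{eq:median} and
$|U|+|V|>4m$. One of these common neighbors is good, so Lemma~\ref{lem:cut}
puts $x$ and $y$ on the same side. Hence all cores in a component of $H_t$ lie
on the same side. Every good point belongs to a core, and the good points
inside $R_t(G_i)$ are exactly those of $G_i$, so the merges preserve (1).

(2) Let $t=|C_i|$. By Fact~\ref{fact:nn}, any $x,y\in G_i$ satisfy
\begin{equation}\label{eq:clique}
  |N_t(x)\cap N_t(y)|\ge2(t-m)-|G_i|\ge t-2m ,
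\end{equation}
so $G_i$ is a clique in $F_t$. If blobs $U$ and $V$ meet $G_i$, then by (1)
their cores lie in $G_i$, so every core pair has all of $G_i$ among its common
neighbors. The set $G_i$ has more than $5m$ points and covers at least $3/4$
of $U\cup V$. By \eqref{eq:median}, $U$ and $V$ pass whichever test applies.
Thus the blobs meeting $G_i$ lie in one component, which is large enough to be
merged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In round $n$ the graphs $F_t$ and $H_t$ are complete, so the algorithm ends
with the single blob $S$. By Lemma~\ref{lem:blob}, its tree has nodes
$U_1,\dots,U_k$ with $U_i\setminus B=G_i$. None contains another, so they are
disjoint. Together with the leaves they do not cover, they form a pruning in
which only bad points can be misclassified.

Computing the rankings takes time $O(n^2\log n)$. In round $t$, let $I$ be the
$0/1$ matrix whose row $x$ indicates $N_t(x)$. The product $II^{\top}$
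determines the adjacency matrix $F$ of $F_t$, and $F^2$ gives the counts for
singletons. Let $F'$ be $F$ with the entries between different blobs set to
zero. The counts in the median test are entries of $F'F+(F'F)^{\top}$. They
are integers between $0$ and $|U|+|V|$, so counting sort finds each median in
time $O(|U||V|)$. All medians and components therefore take time $O(n^2)$, and
each of the at most $n$ rounds costs $O(n^\omega)$.
\end{proof}

\section{The Weak Good Neighborhood Property}\label{sec:weak}

\citet{BLG14} also consider data in which some points fit only a part of their
cluster. We continue to call all points outside $B$ good, and we call a point
of $G_i$ \emph{interior} if it fits $G_i$. (They reserve the word good for
interior points.) A \emph{cell} is a subset $A$ of some $G_i$ such that
$|A|>6m$ and every point of $A$ fits $A$.

\begin{property}[weak $(\alpha,\beta,\nu)$-good neighborhood]\label{prop:weak}
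There is a set $B$ with $|B|\le\nu n$ such that every good point $p$ lies in a
cell $A_p$, and at least a $\beta$ fraction of every cell is interior.
\end{property}

Their Theorem~2 asserts the conclusion of Theorem~\ref{thm:main} under
Property~\ref{prop:weak} with $\beta\ge7/8$. This fails for two separate
reasons. First, a union of overlapping cells may have few interior points
(Appendix~\ref{app:overlap}). Second, even for disjoint cells, two bad
singletons on opposite sides of the cut may be joined through common neighbors
that are good but not interior (Appendix~\ref{app:bridge}). Once both
obstacles are removed, the cut argument applies again.

\begin{theorem}\label{thm:weak}
Suppose that Property~\ref{prop:weak} holds with $\beta\ge7/8$, and that the
good points can be partitioned into cells with at least two points each.
Modify the test for two singletons in Algorithm~1 so that it counts only those
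common neighbors that are themselves singleton blobs. Then the conclusion of
Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}
We consider only the cells of the partition, and only clusters with
$G_i\ne\emptyset$. Section~\ref{sec:proof} does not require the bad points to
belong to any cluster, so Lemmas~\ref{lem:cut} and~\ref{lem:blob} apply with
the cells in the role of both the $C_i$ and the $G_i$. The modified test does
not affect Lemma~\ref{lem:blob}(1), since it only removes edges. For
Lemma~\ref{lem:blob}(2), a non-singleton blob meeting the cell is still joined
to all other blobs meeting it. If there is no such blob, then every point of
the cell is still counted.

For the target clusters, the proofs of Lemma~\ref{lem:cut} and of
\eqref{eq:clique} remain valid when the points $g$, $x$, $y$ in their
statements are interior. We use this to prove Lemma~\ref{lem:blob} for the
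target clusters.

In round $t$, call a cell $A$ \emph{open} if $t\le|A|$ and \emph{closed}
otherwise. A closed cell already lies within one blob. If the good points of a
blob form a nonempty union of closed cells, then there are more than $6m$ of
them, so at least $\frac78\cdot\frac67=\frac34$ of the blob is interior. Thus
\eqref{eq:median} still holds if we shrink the cores of such blobs to their
interior points.

For (1), let $t\le|C_i|$, assume the claim at the start of the round, and take
a component of $H_t$. If one of its cores lies in $R_t(A)$ for an open cell
$A$, then all of them do, by the proof of Lemma~\ref{lem:blob}(1). Its good
points then lie in $A$, and we are done. Suppose not. Then the component meets
no open cell, so its singletons are bad. It also has no edge between
singletons. Indeed, the ends of such an edge have a common neighbor that is a
good singleton. The cell $A$ of that neighbor is open, and both ends lie in
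$R_t(A)$.

Now shrink the cores of the non-singleton blobs of this component. Each core
lies on one side of $R_t(G_i)$. Suppose that core points $x\in U$ and $y\in V$
lie on opposite sides, where $U$ is not a singleton. By Lemma~\ref{lem:cut},
no interior point is adjacent to both, and $y$ is not adjacent to $x$. Their
common neighbors therefore avoid both cores, and at most $(|U|+|V|)/4$ of them
lie in $U\cup V$. By \eqref{eq:median}, $U$ and $V$ are not joined. So all
cores of the component lie on one side, which proves (1).

For (2), let $t=|C_i|$. If a cell in $G_i$ is open, then it equals $C_i$ and
is gathered into one blob in this round. Otherwise every blob meeting $G_i$
has its shrunken core in the clique of interior points of $G_i$, so these
blobs are pairwise joined and are merged. The pruning and the running time are
obtained as before, with $F^2$ replaced by $F\Delta F$, where the diagonal
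matrix $\Delta$ indicates the singletons.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses only the rankings, so the symmetry of
$\K$ plays no role. Its separation step asks just one thing of the linkage
rule: joined blobs must have core points with more than $|B|$ common
neighbors. Any other rule with this feature keeps the clusters apart for the
same reason. We do not know whether some efficient algorithm achieves error
$\nu$ under Property~\ref{prop:weak} when the cells may overlap arbitrarily.

\appendix

\section{Counterexamples under the Weak Good Neighborhood Property}
\label{app:ex}

Both examples satisfy Property~\ref{prop:weak} with $\beta=7/8$ and
$\nu n=2$, and every point ranks itself first. In both, $G_2$ is a set $Q$,
and $G_1$ contains disjoint sets $A$ and $D$. Each of these three sets has at
least $14$ points. We show that Algorithm~1 creates a node that contains
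$A\cup Q$ and avoids $D$. Every node of the tree then avoids $D$, avoids $A$,
or contains $Q$. Whichever node is matched to $C_1$, at least $14>\nu n$
points are misclassified.

\subsection{Overlapping Cells}\label{app:overlap}

Take $\alpha n=1$, so that $m=3$ and $t_0=19$, and let $B=\emptyset$. Let
$C_1=A\cup P\cup D$ and $C_2=Q$, where $|A|=18$, $|P|=|Q|=19$ and $|D|=56$.
The similarities between distinct points, and the resulting rankings, are as
follows.
\[
\begin{array}{c|cccc|l}
  & A & P & D & Q & \text{ranking after the point itself}\\ \hline
A & 0.7 & 0.6 & 0.5 & 0.2 & A,\ P,\ D,\ Q\\
P & 0.6 & 0.3 & 0.1 & 0.4 & A,\ Q,\ P,\ D\\
D & 0.5 & 0.1 & 0.7 & 0   & D,\ A,\ P,\ Q\\
Q & 0.2 & 0.4 & 0   & 0.7 & Q,\ P,\ A,\ D
\end{array}
\]
All points outside $P$ are interior. The sets $D$, $Q$ and $A\cup\{p\}$ for
$p\in P$ are cells. A point of $P$ can fit a cell containing it only if that
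cell has $19$ or $20$ points, all but at most two of them in $A$. So at least
$17/19>7/8$ of every cell is interior.

For $t\le56$, no edge of $F_t$ leaves $D$, so $D$ stays apart from the other
points. In round $19$, the sets $A\cup P$ and $Q$ are complete components of
$F_t$ and become blobs. In round $56$, every $x\in P\cup Q$ has
$N_t(x)=A\cup P\cup Q$. The pairs in $P\times Q$ are more than half of
$(A\cup P)\times Q$, and each has at least $38>56/4$ common neighbors in the
two blobs. Hence $A\cup P\cup Q$ is a node by the end of this round. The same
happens with the modified test of Theorem~\ref{thm:weak}.

The blob $A\cup P$ of round $19$ also contradicts Lemma~3(1) of \citet{BLG14},
from which they deduce that the sets $A_p$ are laminar.

\subsection{A Bridge of Two Bad Points}\label{app:bridge}

Take $\alpha n=1/6$, so that $m=13/6$ and $t_0=14$. Two points are then
adjacent in $F_t$ exactly when $|N_t(x)\setminus N_t(y)|\le4$. The good points
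form four disjoint groups: $A=\{a_1,\dots,a_{25}\}$,
$Q=\{q_1,\dots,q_{14}\}$, $E=\{e_1,\dots,e_{14}\}$, and a set $D$ of $39$
points. Let $G_1=A\cup E\cup D$, $G_2=Q$, $B=\{z,z'\}$ and
$P=\{a_{22},a_{23},a_{24}\}$. Pairs of distinct good points receive six levels
of similarity, from highest to lowest:
\begin{enumerate}\itemsep0pt
\item pairs within a group;
\item pairs in $P\times\{q_1,\dots,q_7,e_8,\dots,e_{14}\}$;
\item the remaining pairs in $A\times E$;
\item pairs in $D\times(A\cup E)$;
\item the remaining pairs in $A\times Q$;
\item all other pairs.
\end{enumerate}
Ties are broken in the order $A,Q,E,D$, and by index within a group. (To
enforce this, subtract $\varepsilon(r(x)+r(y))$ from $\K(x,y)$, where $r$ is
the position in that order and $\varepsilon>0$ is small.) The similarities
between bad points and other points are lower still. They are chosen so that
the rankings of $z$ and $z'$ begin with
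\[
  z,\ a_{25},\ q_1,q_2,q_3,\ e_{14},\dots,e_5
  \qquad\text{and}\qquad
  z',\ a_{25},\ e_{14},e_{13},e_{12},\ q_1,\dots,q_{10},
\]
and both continue with the rest of $A$.

The four groups are cells, and all good points outside $P$ are interior. Since
$\alpha n<1$, a cell is an initial segment of the ranking of each of its
members. A cell meeting $P$ is therefore of the form $\{a_1,\dots,a_s\}$, and
at most $1/8$ of it lies in $P$. So the instance satisfies the hypotheses of
Theorem~\ref{thm:weak}. We run the unmodified Algorithm~1 on it.

Round $14$ turns the four groups into blobs and leaves $z$ and $z'$ as
singletons. For $t\le39$, no edge of $F_t$ leaves $D$. No edge joins $Q$ to
another good point $x$ either, since $N_t(x)$ misses $q_8,\dots,q_{14}$. For
$t\le38$, neither bad point has an interior neighbor $x$, because $N_t(x)$
misses the following five points of $N_t(z)$ and of $N_t(z')$.
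\[
\begin{array}{l|l|l}
x\text{ in} & \text{missed in }N_t(z) & \text{missed in }N_t(z')\\ \hline
A\setminus P & z,q_1,q_2,q_3,e_{14} & q_1,\dots,q_5\\
E\cup D      & z,q_1,q_2,q_3,a_{25} & q_1,\dots,q_5\\
Q            & e_{10},\dots,e_{14}  & z',e_{12},e_{13},e_{14},a_{25}
\end{array}
\]
In a median test between a bad point and a blob $U$, every count is thus at
most $|P\cap U|+1<(|U|+1)/4$. So at the start of round $39$, the sets $\{z\}$,
$\{z'\}$, $Q$ and $D$ are blobs, and the blob $U$ containing $A$ is $A$ or
$A\cup E$.

In round $39$, the set $N_t(x)$ equals $A\cup E$ for
$x\in(A\cup E)\setminus P$, equals
$A\cup\{q_1,\dots,q_7,e_8,\dots,e_{14}\}$ for $x\in P$, and equals $A\cup Q$
for $x\in Q$. The set $N_t(z)$ has exactly four points outside each of the
first two of these sets, and $N_t(z')$ has exactly four outside each of the
last two. So $z$ is adjacent to the whole clique $U\setminus P$, $z'$ is
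adjacent to the whole clique $Q$, and $z$ and $z'$ have the $3>m$ points of
$P$ as common neighbors. Hence $U,\{z\},\{z'\},Q$ is a path in $H_t$, and this
round creates a node that contains $A\cup Q$ and avoids $D$.

\end{document}
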